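# A Short Proof of the Convergence Rate of the Convoluted Support Matrix Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convoluted support matrix machine classifies $p\times q$ matrices by minimizing a smoothed hinge loss with an elastic-net penalty. Chen and Chen showed that, for a target of rank $r$ and a sub-exponential design, its squared estimation error is $O_p\{(p+q)r/n\}$. We give a short, self-contained proof under the same assumptions. We subtract a multiple of the nuclear norm from the empirical process before taking its supremum. The supremum then has an exponentially small mean, and one application of Markov's inequality gives the theorem. The proof needs no bound on the empirical score, no cone constraint on the estimate, no peeling, and no concentration inequality for suprema. It also gives explicit constants and a failure probability of at most $e^{-(p+q)}$.

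**Key words and phrases:** Convolution-type smoothing, low-rank estimation, nuclear norm, offset empirical process, support vector machines.

## 1. Introduction

The support matrix machine of Luo et al. (2015) adapts the support vector machine to matrix inputs, using a nuclear norm penalty to favor coefficients of low rank. Its hinge loss can be smoothed without losing convexity by convolving it with a kernel. Fernandes et al. (2021) used such smoothing in quantile regression, and Wang et al. (2023) used it for sparse support vector machines. Chen and Chen (2024) treated matrix inputs. Their main result, Theorem 1 of that paper, is that the estimate converges at the rate $\{(p+q)r/n\}^{1/2}$.

The difficulty in proving this result is that curvature of the risk is assumed only near the target and only on a cone. The proof of Chen and Chen (2024) begins by linearizing the empirical loss at the target, as in the framework of Negahban et al. (2012). That framework has two stochastic stages. A bound on the empirical score first places the estimation error in the cone. A second, uniform bound then transfers curvature from the population to the sample on that cone.

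This paper replaces the two stages by one. We first check that, on a Euclidean sphere around the target, the penalized *population* risk rises by a multiple of the nuclear norm of the displacement. Curvature gives this inside the cone, and the penalty gives it outside. We then show, by a single first-moment bound, that the sampling error is smaller than this rise in every direction. Convexity confines the estimate to the inside of the sphere. The cone and the low-rank structure play no part in the probabilistic step.

The closest general arguments concern convex Lipschitz losses. Van de Geer (2007) used convexity in place of peeling, together with symmetrization, contraction and a concentration theorem. Alquier et al. (2019) treated general norm penalties by peeling in two distances. Chinot et al. (2020) simplified that proof by localizing to an intersection of two balls, whose radii solve a complexity equation and a sparsity equation. For penalized empirical risk minimizers, the last two papers assume a sub-Gaussian or bounded design. The local condition of Chinot et al. (2020) also asks for curvature in directions outside the cone used here, such as rank-one matrices orthogonal to the target. Our argument uses one ball and needs curvature only on the cone.

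The individual tools are known. The convexity step is of the kind used by van de Geer (2007). The decomposition of the nuclear norm comes from Recht et al. (2010) and Negahban and Wainwright (2011). Subtracting an offset from an empirical process is the idea behind the offset Rademacher complexity of Liang et al. (2015), and Zhang (2023, Chapter 6) takes a regularizer as the offset. Lemma B.1 combines symmetrization with the contraction principle (Ledoux and Talagrand, 1991), in the form with an additive term given by Meir and Zhang (2003). Lemma B.2 is a standard net calculation. Both are proved below. Our contribution is the observation that a nuclear norm offset, with Markov's inequality on one sphere, removes the score bound and the cone stage altogether.

Section 2 defines the estimate, Section 3 states the theorem, and Section 4 concludes. Appendices A and B contain the whole proof. Appendix C settles a point of notation and is not used in the proof.

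For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms. Put $d=p+q$ and $u_+=\max(u,0)$. On pairs in $\mathbb R\times\mathbb R^{p\times q}$ we use the inner product $\langle(a,\mathbf A),(b,\mathbf B)\rangle=ab+\mathrm{tr}(\mathbf A^\top\mathbf B)$, with Euclidean norm $|\cdot|_2$. Pairs are identified with vectors of length $1+pq$ when convenient. Define
$$
N(a,\mathbf A)=|a|+\|\mathbf A\|_*,\qquad N^\circ(a,\mathbf A)=\max(|a|,\|\mathbf A\|).
$$
The Cauchy–Schwarz inequality and the duality of the nuclear and spectral norms give
$$
|v|_2\le N(v)\le d^{1/2}|v|_2,\qquad \langle v,w\rangle\le N(v)N^\circ(w). \tag{1.1}
$$

## 2. The Convoluted Support Matrix Machine

### 2.1 Smoothed hinge loss

Let $K$ be a symmetric probability density with a finite first absolute moment, and let $h>0$ be a bandwidth. The smoothed hinge loss is
$$
\mathcal L_h(t)=\int_{-\infty}^{\infty}(1-t-hu)_+K(u)\,\mathrm du .
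$$
As an average of convex 1-Lipschitz functions, $\mathcal L_h$ is convex and 1-Lipschitz. Its derivative $\mathcal L_h'(t)=-\int_{-\infty}^{(1-t)/h}K(u)\,\mathrm du$ is absolutely continuous, with $\mathcal L_h''(t)=h^{-1}K\{(1-t)/h\}\ge0$.

### 2.2 Penalized estimate

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\mathbf X)\in\{-1,1\}\times\mathbb R^{p\times q}$. Put $Z=(Y,Y\mathbf X)$ and $Z_i=(Y_i,Y_i\mathbf X_i)$. The margin of $\theta=(a,\mathbf A)$ is then $\langle\theta,Z\rangle=Y\{\mathrm{tr}(\mathbf X^\top\mathbf A)+a\}$. Write
$$
R(\theta)=E\,\mathcal L_h(\langle\theta,Z\rangle),\qquad
R_n(\theta)=\frac1n\sum_{i=1}^n\mathcal L_h(\langle\theta,Z_i\rangle),\qquad
P(\theta)=\lambda_0\|\mathbf A\|_F^2+\lambda\|\mathbf A\|_*,
$$
where $\lambda_0\ge0$ and $\lambda>0$. The elastic-net convoluted support matrix machine is any minimizer $\widehat\theta=(\widehat a,\widehat{\mathbf A})$ of the convex function $Q_n=R_n+P$. The population objective is $Q=R+P$.

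## 3. Statistical Theory

The setting is that of Chen and Chen (2024). The target $\theta^*=(a^*,\mathbf A^*)$ is the minimizer of $R$, and $r\ge1$ is the rank of $\mathbf A^*$. The distribution, the bandwidth and $p,q,r$ may depend on $n$, and $\min(p,q)\to\infty$.

Let the columns of $\mathbf U\in\mathbb R^{p\times r}$ and $\mathbf V\in\mathbb R^{q\times r}$ be the left and right singular vectors of $\mathbf A^*$. For $\boldsymbol\Delta\in\mathbb R^{p\times q}$, put
$$
\boldsymbol\Delta_{r^c}=(\mathbf I_p-\mathbf U\mathbf U^\top)\boldsymbol\Delta(\mathbf I_q-\mathbf V\mathbf V^\top),\qquad
\boldsymbol\Delta_r=\boldsymbol\Delta-\boldsymbol\Delta_{r^c}.
$$
The cone and the information matrix are
$$
\mathcal A=\{(\delta,\boldsymbol\Delta):\|\boldsymbol\Delta_{r^c}\|_*\le3\|\boldsymbol\Delta_r\|_*+|\delta|\},\qquad
\mathbf I(\theta)=E\{\mathcal L_h''(\langle\theta,Z\rangle)ZZ^\top\}.
$$
The assumptions are as follows.

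**(A1)** The vector $\mathbf x=\mathrm{vec}(\mathbf X)$ has mean zero. For a constant $m_0>0$, it satisfies $\mathrm{pr}(|\mathbf b^\top\mathbf x|>t)\le2\exp(-t/m_0)$ whenever $|\mathbf b|_2\le1$ and $t\ge0$.

**(A2)** For a constant $\kappa>0$, the smallest eigenvalue of $\mathbf I(\theta^*+v)$ is at least $\kappa$ over $v\in\mathcal A$ with $|v|_2^2=O(dr/n)$. That is, for each fixed $C$ and all large $n$, the bound holds on $\{v\in\mathcal A:|v|_2^2\le Cdr/n\}$.

**Theorem 1.** *Assume (A1), (A2) and $(p+q)r/n=o(1)$. Fix any $c_0\ge256\max(m_0,1)$, set $\lambda=c_0\{(p+q)/n\}^{1/2}$, and let $8\lambda_0\|\mathbf A^*\|\le\lambda$. For all large $n$, with probability at least $1-e^{-(p+q)}$, the function $Q_n$ attains its minimum and every minimizer satisfies*
$$
|\widehat a-a^*|^2+\|\widehat{\mathbf A}-\mathbf A^*\|_F^2\le\frac{25c_0^2}{\kappa^2}\cdot\frac{(p+q)r}{n}.
$$
*In particular, the left-hand side is $O_p\{(p+q)r/n\}$.*

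The last assertion is Theorem 1 of Chen and Chen (2024). We add two comments. First, the constants depend on the kernel and the bandwidth only through $\kappa$, and the zero mean in (A1) is not used. Second, smoothness and (A2) serve only to give the growth inequality (A.2) below. The theorem therefore holds for every convex 1-Lipschitz loss whose risk satisfies that inequality, including the unsmoothed hinge loss when its risk does.

## 4. Conclusion

The rate of the convoluted support matrix machine follows from comparing two quantities on one sphere. The population objective rises by at least $\lambda N(v)/4$, and with high probability the sampling error is less than $\lambda N(v)/4$. Both bounds hold in every direction, so the direction of the estimation error never has to be identified. The optimization results of Chen and Chen (2024) are a separate matter and are not considered here.

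## Appendix A. Proof of Theorem 1

Set $s=5\lambda r^{1/2}/\kappa$, so that $s^2$ is the claimed bound. Take $n$ large enough that $d\le n$ and that (A2) applies to all $v\in\mathcal A$ with $|v|_2\le s$.

**Step 1: the population objective.** We show that
$$
Q(\theta^*+v)-Q(\theta^*)\ge\lambda N(v)/4\qquad\text{whenever }|v|_2=s. \tag{A.1}
$$
Write $v=(\delta,\boldsymbol\Delta)$, $x=\|\boldsymbol\Delta_r\|_*$ and $y=\|\boldsymbol\Delta_{r^c}\|_*$. The matrices $\mathbf A^*$ and $\boldsymbol\Delta_{r^c}$ have orthogonal row spaces and orthogonal column spaces. Their nuclear norms therefore add, and their inner product is zero. Hence
$$
\begin{aligned}
\|\mathbf A^*+\boldsymbol\Delta\|_*-\|\mathbf A^*\|_*&\ge y-x,\\
\lambda_0(\|\mathbf A^*+\boldsymbol\Delta\|_F^2-\|\mathbf A^*\|_F^2)&\ge2\lambda_0\,\mathrm{tr}(\boldsymbol\Delta_r^\top\mathbf A^*)\ge-2\lambda_0\|\mathbf A^*\|x\ge-\lambda x/4 .
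\end{aligned}
$$
Since $N(v)\le|\delta|+x+y$, the left side of (A.1) minus its right side is at least
$$
D=R(\theta^*+v)-R(\theta^*)+\frac\lambda4(3y-6x-|\delta|).
$$

If $v\notin\mathcal A$, then $y>3x+|\delta|$. As $\theta^*$ minimizes $R$, this gives $D\ge0$.

If $v\in\mathcal A$, then $tv\in\mathcal A$ for $0\le t\le1$. Take expectations in Taylor's formula for $\mathcal L_h$. By dominated convergence, the linear term is a directional derivative of $R$ at its minimizer, so it vanishes. Tonelli's theorem and (A2) give
$$
R(\theta^*+v)-R(\theta^*)=\int_0^1(1-t)\,v^\top\mathbf I(\theta^*+tv)\,v\,\mathrm dt\ge\frac{\kappa s^2}2 . \tag{A.2}
$$
The matrix $\boldsymbol\Delta_r=\mathbf U\mathbf U^\top\boldsymbol\Delta+(\mathbf I_p-\mathbf U\mathbf U^\top)\boldsymbol\Delta\mathbf V\mathbf V^\top$ has rank at most $2r$ and is an orthogonal projection of $\boldsymbol\Delta$. Thus $x\le(2r)^{1/2}s$, and so $6x+|\delta|\le10r^{1/2}s$. It follows that $D\ge s(\kappa s-5\lambda r^{1/2})/2=0$. This proves (A.1).

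**Step 2: the sampling error.** Define
$$
\nu(v)=(R-R_n)(\theta^*+v)-(R-R_n)(\theta^*),\qquad
W=\sup_{|v|_2\le s}\{\nu(v)-\lambda N(v)/8\}.
$$
Taking $v=0$ shows that $W\ge0$. Let $S=n^{-1}\sum_{i=1}^n\varepsilon_iZ_i$, where the $\varepsilon_i$ are independent uniform signs, independent of the data. By Lemma B.1 and (1.1),
$$
EW\le E\sup_{|v|_2\le s}\{2\langle v,S\rangle-\lambda N(v)/8\}\le d^{1/2}s\,E\{2N^\circ(S)-\lambda/8\}_+ .
$$
Markov's inequality and Lemma B.2 now give
$$
\mathrm{pr}(W\ge\lambda s/8)\le d^{1/2}E\{16N^\circ(S)/\lambda-1\}_+\le e^{-d}.
$$

**Step 3: convexity.** Suppose that $W<\lambda s/8$, and let $|v|_2=s$. Since $s\le N(v)$, we have $\nu(v)<\lambda N(v)/4$. By (A.1),
$$
Q_n(\theta^*+v)-Q_n(\theta^*)=Q(\theta^*+v)-Q(\theta^*)-\nu(v)>0 .
$$
By convexity, $Q_n(\theta^*+v)>Q_n(\theta^*)$ for all $|v|_2\ge s$. The continuous function $Q_n$ therefore attains its minimum, and every minimizer satisfies $|\widehat\theta-\theta^*|_2<s$. The $O_p$ statement follows because $d\to\infty$. $\square$

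## Appendix B. Two Auxiliary Lemmas

**Lemma B.1.** *For every continuous function $g$ on $T=\{v:|v|_2\le s\}$,*
$$
E\sup_{v\in T}\{g(v)+\nu(v)\}\le E\sup_{v\in T}\{g(v)+2\langle v,S\rangle\}.
$$

*Proof.* Put $\phi_z(v)=\mathcal L_h(\langle\theta^*+v,z\rangle)-\mathcal L_h(\langle\theta^*,z\rangle)$, so that $n\nu=\sum_i(E\phi_Z-\phi_{Z_i})$. All suprema below are measurable by continuity, and integrable because $E|Z|_2<\infty$.

First let $n=1$. The functional $M(f)=\sup_T(g+f)$ is convex, so
$$
EM(E\phi_Z-\phi_Z)\le\tfrac12M(2E\phi_Z)+\tfrac12EM(-2\phi_Z)\le\tfrac12E\{M(2\phi_Z)+M(-2\phi_Z)\}.
$$
For each $z$, the Lipschitz property of $\mathcal L_h$ gives
$$
\begin{aligned}
M(2\phi_z)+M(-2\phi_z)&\le\sup_{v,w\in T}\{g(v)+g(w)+2|\langle v-w,z\rangle|\}\\
&=M(2\langle\cdot,z\rangle)+M(-2\langle\cdot,z\rangle).
\end{aligned}
$$
The equality holds because $v$ and $w$ can be interchanged, which allows the absolute value to be dropped. Together the two displays prove the case $n=1$.

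For general $n$, start from $ng+\sum_i(E\phi_Z-\phi_{Z_i})$ and replace the summands by $2\varepsilon_i\langle\cdot,Z_i\rangle$ one at a time. At the $i$th replacement, condition on all $(Z_j,\varepsilon_j)$ with $j\ne i$ and absorb the other terms into $g$. By the case $n=1$, the expected supremum does not decrease. Dividing by $n$ completes the proof. $\square$

**Lemma B.2.** *Assume (A1) and put $m=\max(m_0,1)$. If $d\le n$ and $\lambda\ge256m(d/n)^{1/2}$, then $E\{16N^\circ(S)/\lambda-1\}_+\le e^{-d}/d$.*

*Proof.* By volume comparison, the unit spheres of $\mathbb R^p$ and $\mathbb R^q$ have $1/4$-nets with at most $9^p$ and $9^q$ points (Vershynin, 2018, Corollary 4.2.13). Let $\mathcal W$ consist of $(\pm1,\mathbf 0)$ and all $(0,\mathbf b\mathbf c^\top)$ with $\mathbf b,\mathbf c$ in the respective nets. It has at most $2\cdot9^d$ elements. Moving the leading singular vectors of a matrix $\mathbf B$ to their nearest net points changes $\mathbf b^\top\mathbf B\mathbf c$ by at most $\|\mathbf B\|/2$. Hence
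$$
N^\circ(S)\le2\max_{w\in\mathcal W}\langle w,S\rangle .
$$

For $w\in\mathcal W$ and $k\ge1$ we have $E|\langle w,Z\rangle|^k\le2\,k!\,m^k$. This is immediate for $w=(\pm1,\mathbf 0)$, and otherwise follows by integrating the tail bound in (A1). Put $t=128d/(n\lambda)$, so that $t^2m^2\le d/(4n)\le1/4$. Odd moments of $\varepsilon_i\langle w,Z_i\rangle$ vanish, and so
$$
E\exp(nt\langle w,S\rangle)\le\Big\{1+2\sum_{k\ge1}(tm)^{2k}\Big\}^n\le\exp(3nt^2m^2)\le e^{3d/4}.
$$
Using $u_+\le e^{4du}/(4d)$ and then $9<e^{9/4}$, we obtain
$$
E\{16N^\circ(S)/\lambda-1\}_+\le\frac{e^{-4d}}{4d}\sum_{w\in\mathcal W}E\exp(nt\langle w,S\rangle)\le\frac{9^de^{-13d/4}}{2d}\le\frac{e^{-d}}d. \qquad\square
$$

## Appendix C. A Remark on the Notation in (A2)

We have stated (A2) with the smallest eigenvalue, as is usual for a restricted eigenvalue condition. Chen and Chen (2024) write it with the symbol $\Lambda_{\min}$, which their list of notation defines as the smallest *nonzero* singular value. For a bounded continuous kernel the two readings agree, because $\theta^*$ is the unique minimizer of $R$.

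To see this, suppose that the nonzero eigenvalues of $\mathbf I(\theta^*+v)$ are at least $\kappa$ on the connected set $\mathcal C=\{v\in\mathcal A:|v|_2\le s\}$. Since $\mathbf I$ is continuous, its rank is constant there. The range of $\mathbf I(\theta)$ is spanned by the points $z$ in the support of $Z$ with $\mathcal L_h''(\langle\theta,z\rangle)>0$. A basis of such points keeps this property under small changes of $\theta$. The range is therefore one fixed subspace $\mathcal E$ throughout $\theta^*+\mathcal C$.

For a support point $z\notin\mathcal E$, we thus have $\mathcal L_h''(\langle\theta^*+v,z\rangle)=0$ for all $v\in\mathcal C$. This extends to the convex hull of $\mathcal C$, because $\langle\cdot,z\rangle$ maps $\mathcal C$ onto an interval. The hull is a neighborhood of zero, since $\mathcal C$ is symmetric and has interior points. So for small $w\perp\mathcal E$, the map $t\mapsto\mathcal L_h(\langle\theta^*+tw,z\rangle)$ is affine on $[-1,1]$ for every support point $z$. Then $R(\theta^*+tw)$ is affine with a minimum at $t=0$, hence constant. Uniqueness forces $w=0$, so $\mathcal E$ is the whole space and no eigenvalue is zero.

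## References

Alquier, P., V. Cottet, and G. Lecué (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *The Annals of Statistics 47*(4), 2117–2144.

Chen, B. and C. Chen (2024). Convoluted support matrix machine in high dimensions. *Statistica Sinica*, Preprint SS-2024-0194, with Supplementary Material. doi:10.5705/ss.202024.0194.

Chinot, G., G. Lecué, and M. Lerasle (2020). Robust high dimensional learning for Lipschitz and convex losses. *Journal of Machine Learning Research 21*. arXiv:1905.04281.

Fernandes, M., E. Guerre, and E. Horta (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics 39*(1), 338–357.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces: Isoperimetry and Processes*. Springer.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*. arXiv:1502.06134.

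Luo, L., Y. Xie, Z. Zhang, and W.-J. Li (2015). Support matrix machines. In *Proceedings of the 32nd International Conference on Machine Learning*, pp. 938–947.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research 4*, 839–860.

Negahban, S., P. Ravikumar, M. J. Wainwright, and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science 27*(4), 538–557.

Negahban, S. and M. J. Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics 39*(2), 1069–1097.

Recht, B., M. Fazel, and P. A. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review 52*(3), 471–501.

van de Geer, S. A. (2007). On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes–Monograph Series 55, pp. 121–134.

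Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, B., L. Zhou, Y. Gu, and H. Zou (2023). Density-convoluted support vector machines for high-dimensional classification. *IEEE Transactions on Information Theory 69*(4), 2523–2536.

Zhang, T. (2023). *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press.
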